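\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\oV}{\overline V}
\newcommand{\oQ}{\overline Q}
\newcommand{\tP}{\widetilde P}
\newcommand{\hP}{\widehat P}
\newcommand{\tO}{\widetilde{\mathcal O}}
\DeclareMathOperator{\rob}{rob}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\kl}{kl}

\title{REDRAW: Minimax-Optimal Online Distributionally Robust Reinforcement Learning for Every Number of Next-State Draws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributionally robust policy is trained in a nominal simulator, but it is judged on states that an adversary can make likely. We determine the cost of this mismatch when the simulator can repeat its last step: the learner draws up to $b$ next states and continues from one of them. Ordinary online interaction is the case $b=1$. For $\chi^2$ uncertainty sets of radius $\sigma$, with no coverage or structural assumption, the minimax regret over a large number $K$ of episodes is
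\[
\widetilde\Theta\Big(\sqrt{(1+\sigma/b)^{H-1}H^3SAK}\Big),\qquad 1\le b\le 1+\sigma H .
\]
For every $b$, every $\sigma$ and small $\varepsilon$, the minimax number of simulator calls is $\widetilde\Theta\big((1+\sigma/b)^{H-2}(1+\sigma H)H^4SA/\varepsilon^2\big)$. Thus $b$ draws divide the radius by $b$ in the cost of exploration. About $\sigma H$ draws per step attain the optimal sample complexity of a generative model. With substantially fewer, no learner has polynomial sample complexity, even if it may backtrack freely within an episode. The upper bounds have no burn-in term, are attained by a computationally efficient algorithm, and extend to KL sets. In particular, the rate $H^5(1+\sigma)SA/\varepsilon^2$ stated by Ghosh, Atia and Wang is impossible for $b=1$ and is achieved for $b=\lceil1+\sigma H\rceil$.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) agents are often trained in one environment and used in another. Distributionally robust RL (DRRL) prepares for this by maximizing the worst return over a set of transition kernels around the training kernel \cite{iyengar,nilim}. If a generative model can be queried at any state, the problem has polynomial sample complexity under $\chi^2$ uncertainty \cite{shi}.

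An online learner must reach a state before it can learn about it. A state that is rare in training can be common under the worst kernel, a difficulty known as the information deficit. Polynomial guarantees have therefore relied on a vanishing minimal value \cite{lu} or a bounded visitation ratio \cite{he}. Ghosh, Atia and Wang \cite{orvit} asked whether such assumptions can be dropped, and stated a sample complexity of $\tO(H^5(1+\sigma)SA/\varepsilon^2)$ for $\chi^2$ sets. As Section~\ref{sec:compare} explains, this bound cannot hold under ordinary online interaction.

Their motivation, however, is training in simulation, and a simulator that cannot be placed in an arbitrary state can often repeat its last step. Robust deep RL already uses this ability: the EWoK method \cite{ewok} samples several next states and continues from one. It is a property of the simulator, which can be checked, and it places no condition on the unknown dynamics. This leads to our question:
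\begin{center}
\textbf{\textit{How much of the information deficit is removed by $b$ draws of the next state,\\ and how many draws remove all of it?}}
\end{center}

\subsection{Contributions}
We answer both parts for $\chi^2$ sets, up to factors polylogarithmic in the bounds themselves.
\begin{itemize}
\item We give an algorithm, REDRAW, whose robust regret is $\tO(\sqrt{(1+\sigma/b)^{H-1}H^3SAK})$ for every $K$, $b$ and $\sigma$ (Theorem~\ref{thm:upper}). This is the minimax rate of non-robust RL multiplied by one explicit factor.
\item With $b=\lceil1+\sigma H\rceil$, REDRAW makes $\tO((1+\sigma H)H^4SA/\varepsilon^2)$ simulator calls, counting every discarded draw. For KL sets, a suitable $b$ gives $\tO(H^5SA/(P^\star_{\min}\varepsilon^2))$ calls, with no exponential factor (Corollary~\ref{cor:upper}).
\item We prove a lower bound for $\chi^2$ sets that matches in $S$, $A$, $H$, $\sigma$, $b$ and $\varepsilon$ simultaneously (Theorem~\ref{thm:lower}). It also shows that a generative model cannot improve on the $\chi^2$ rate above.
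\item We show that $\widetilde\Omega(\sigma H^2)$ calls per episode are necessary for polynomial sample complexity, however they are spent within the episode (Theorem~\ref{thm:tree}).
\end{itemize}

\section{Related Work}

\textbf{Distributionally Robust Reinforcement Learning.}
For discounted problems with a generative model, the $\chi^2$ bounds of \cite{shi} are tight for very small radii and for $\sigma\gtrsim1$; see \cite{monograph} for a recent account. Sharper KL bounds appear in \cite{wangkl}. Jiao and Li \cite{jiao} learn total variation robust values from one trajectory of an exploratory behavior policy. In these settings the learner does not have to explore.

\textbf{Online DRRL.}
Lu et al.\ \cite{lu} prove that total variation sets cannot be learned online in general. He et al.\ \cite{he} bound the regret in terms of a visitation ratio and construct exponentially hard instances when it is large. Exponential dependence on the horizon also occurs for iterated CVaR \cite{du}. These works concern $b=1$.

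\textbf{Resampling and Resets.}
Our protocol is that of EWoK \cite{ewok}, which favors next states of low value and is analyzed there through an idealized kernel iteration. A local simulator \cite{resets} is stronger, since every state ever visited remains available as a restart point. Choosing among random successors to amplify a rare event has been studied for random walks \cite{choice}.

\textbf{Connections to Non-Robust Online RL.}
The rate $\sqrt{H^3SAK}$ goes back to \cite{azar}. Zhang et al.\ \cite{zhang} removed its burn-in cost using doubling batches and a union bound over ``profiles'', and we use both ideas. We also borrow optimistic shifts of distribution functions \cite{keramati}, exploration rewards of order $1/n$ \cite{menard}, and the principle that a holdout set can be reused if its influence has a short description \cite{dwork,ladder}.

\section{Preliminaries and Problem Formulation}

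\subsection{Distributionally Robust Markov Decision Processes (RMDPs)}
An RMDP has $S$ states, $A$ actions, horizon $H\ge2$, a fixed initial state $s_1$ and known rewards $r_h(s,a)\in[0,1]$. For $x=(h,s,a)$, let $P^\star_x$ be the unknown nominal law of the next state. We write $Pg$ and $\sd_P(g)$ for the mean and standard deviation of $g$ under $P$.

\begin{defi}[Uncertainty set and $\chi^2$ radius]
Let $f$ be convex and lower semicontinuous with $f(1)=0$, and let $\rho\ge0$. The uncertainty set at $x$ is
\[
\mathcal U_x=\Big\{P\ll P^\star_x:\ \sum_{s'}P^\star_x(s')f\big(P(s')/P^\star_x(s')\big)\le\rho\Big\}.
\]
Throughout, $\sigma\ge0$ is a known number such that $\chi^2(P\|P^\star_x)\le\sigma$ for all $x$ and $P\in\mathcal U_x$.
\end{defi}
For RMDP-$\chi^2$ we have $f(t)=(t-1)^2$ and $\sigma=\rho$, so nothing is assumed about $P^\star$. For RMDP-KL we have $f(t)=t\log t$ and assume, as in \cite{orvit,he}, that positive transition probabilities are at least $P^\star_{\min}$. We may then take
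\begin{equation}\label{eq:klradius}
\sigma=\min\{\rho,1\}/P^\star_{\min}.
\end{equation}
Indeed, $\chi^2(P\|P^\star_x)$ is at most $1/P^\star_{\min}$. It is also at most $\|P-P^\star_x\|_1^2/(2P^\star_{\min})$, to which Pinsker's inequality applies.

\subsection{Robust Value Functions and the Bellman Equation}
The robust value $V^\pi_h(s)$ of a Markov policy $\pi$ is its smallest expected reward from $(h,s)$ over kernels in $\prod_x\mathcal U_x$. Let $V^\star_h=\max_\pi V^\pi_h$. By \cite{iyengar,nilim},
\[
V^\star_h(s)=\max_a\Big\{r_h(s,a)+\min_{P\in\mathcal U_{(h,s,a)}}PV^\star_{h+1}\Big\},\qquad V^\star_{H+1}=0 .
\]
The minimum depends only on the distribution of the next value. Let $F[P,g]$ be the distribution function (CDF) of $g$ under $P$. For a CDF $F$ with quantile function $F^{-1}$, let $\mean(F)$ be its mean and put
\begin{equation}\label{eq:rob}
\rob(F)=\inf\Big\{\int_0^1wF^{-1}:\ w\ge0,\ \int_0^1w=1,\ \int_0^1f(w)\le\rho,\ \int_0^1(w-1)^2\le\sigma\Big\}.
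\end{equation}
Then $\rob(F[P^\star_x,g])=\min_{P\in\mathcal U_x}Pg$. To see this, cut $[0,1]$ into intervals of lengths $P^\star_x(s')$, ordered by $g(s')$. Each $P\in\mathcal U_x$ gives a feasible step function $w$. Conversely, averaging a feasible $w$ over the intervals gives a member of $\mathcal U_x$, by Jensen's inequality. Note also that $F\le G$ pointwise implies $\rob(F)\ge\rob(G)$.

\subsection{Online DRRL with $b$ Draws}
In episode $k$ the learner chooses a policy $\pi^k$ and starts at $s_1$. At step $h$ it plays $a_h\sim\pi^k_h(\cdot|s_h)$, makes at most $b$ independent draws from $P^\star_{(h,s_h,a_h)}$, and selects one as $s_{h+1}$. It cannot return to the others. Resampling is available only in training, and policies are evaluated in the usual way:
\[
\mathrm{Regret}(K)=\sum_{k=1}^K\big[V^\star_1(s_1)-V^{\pi^k}_1(s_1)\big].
\]
The \emph{risk} of an output policy $\widehat\pi$ is $\E[V^\star_1(s_1)-V^{\widehat\pi}_1(s_1)]$. Sample complexity is the total number $T$ of draws needed for risk at most $\varepsilon$. We write
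\[
\kappa=1+\sigma/b,\qquad \Lambda=1+\log(\kappa^H).
\]
The symbols $\tO,\widetilde\Omega,\widetilde\Theta$ hide absolute constants, logarithms of the parameters, and powers of $\Lambda$. We have $\Lambda\le2$ when $b\ge\sigma H$. When $\kappa>1$ is fixed, the bounds are exponential in $H$ and $\Lambda$ is linear in $H$. The letters $c,C$ denote positive absolute constants.

\section{Robust Value Iteration with Resampling (REDRAW)}

The design starts from one inequality. If $P\in\mathcal U_x$, $g\ge0$ and $X_1,\dots,X_b$ are independent draws from $P^\star_x$, then
\begin{equation}\label{eq:idea}
(Pg)^2\le(1+\sigma/b)\,\E\max_{i\le b}g(X_i)^2 .
\end{equation}
Suppose that $g^2$ measures the uncertainty ahead. A learner that keeps the most uncertain draw then meets, up to a factor $\kappa$, as much uncertainty as any adversary can exploit. It does not have to identify or imitate the worst kernel.

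\begin{algorithm}[ht]
\caption{REDRAW}
\begin{algorithmic}[1]
\For{episode $k=1,\dots,K$}
\State Set $\oQ^k_H=r_H$ and $U^k_H=0$, and let $\pi^k_H,\oV^k_H$ be greedy for $\oQ^k_H$.
\For{$h=H-1,\dots,1$}
\State Raise the level of each block in force at step $h$ until \eqref{eq:audit} holds.
\State Compute $\oQ^k_h,\pi^k_h,\oV^k_h$ by \eqref{eq:Q}, and $U^k_h$ by \eqref{eq:U}.
\EndFor
\For{$h=1,\dots,H-1$}
\State Play $\pi^k_h(s_h)$. With probability $1/\Lambda$, \emph{record} this visit.
\State If it is recorded, draw and store $b_0$ candidates and $b_0$ audit states. If not, draw $b$ candidates.
\State Let $s_{h+1}$ be the first candidate with the largest value of $U^k_{h+1}$.
\EndFor
\EndFor
\State \textbf{Output:} $\pi^k$ for a uniformly random $k$.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Design}
Fix $\delta\in(0,1)$ and put $L=\log(8SAHKb/\delta)\ge2$, $z_0=10L^2$ and $b_0=\max\{1,\lfloor b/2\rfloor\}\ge b/3$. With $\theta(p)=\arcsin\sqrt p$, define
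\[
\dist(F,G)=\sup_t|\theta(F(t))-\theta(G(t))|,\qquad d_g(P,P')=\dist\big(F[P,g],F[P',g]\big).
\]
For the CDF $F$ of a law on $[0,R]$, the \emph{optimistic shift} $\mathsf S^R_\eta F$ is the CDF that equals $\sin^2\big((\theta(F(t))-\eta)_+\big)$ for $t<R$ and equals $1$ for $t\ge R$. The shift preserves pointwise order and moves $F$ by at most $\eta$ in $\dist$. Moreover, $\mathsf S^R_\eta F\le G$ whenever $G$ is a CDF on $[0,R]$ with $\dist(F,G)\le\eta$.

\subsubsection{Stage 1: Nominal Transition Estimation and Audit}
For $0\le j\le\log_2K$, the \emph{block} $\beta=(x,j)$ consists of the recorded visits to $x$ numbered $2^j,\dots,2^{j+1}-1$. It contains $N_\beta=b_02^j$ candidates, with empirical law $\hP_\beta$, and $N_\beta$ audit states, with empirical law $\check P_\beta$. The block \emph{in force} at $x$ is the last one completed before the current episode.

Each block has a \emph{level} $z_\beta$, initially $z_0$, and a radius $\eta_\beta=\sqrt{z_\beta/N_\beta}$. When planning reaches step $h$, the level of each block in force there is multiplied by $4$ as often as needed to ensure
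\begin{equation}\label{eq:audit}
d_g(\hP_\beta,\check P_\beta)\le\eta_\beta/2\qquad\text{for }g\in\{\oV^k_{h+1},U^k_{h+1}\}.
\end{equation}
Levels never decrease. Audit states are used for nothing else.

\subsubsection{Stage 2: Optimistic Robust Planning}
If $\beta$ is in force at $x=(h,s,a)$, set
\begin{equation}\label{eq:Q}
\oQ^k_h(s,a)=r_h(s,a)+\rob\Big(\mathsf S^{H-h}_{\sqrt{z_0/N_\beta}}F[\hP_\beta,\oV^k_{h+1}]\Big),\qquad u^k_x=\min\{1,100\,bL^2\eta_\beta^2\}.
\end{equation}
If no block is in force, set $\oQ^k_h(s,a)=r_h(s,a)+H-h$ and $u^k_x=1$. Let $\pi^k_h(s)$ be the first maximizer of $\oQ^k_h(s,\cdot)$ and let $\oV^k_h(s)\in[0,H-h+1]$ be the maximum. Each evaluation of $\rob$ is a convex program in at most $S+1$ variables.

\subsubsection{Stage 3: Policy Execution and Next-State Selection}
Let $\psi(p)=(1-1/\Lambda)p^b+p^{b_0}/\Lambda$. If a function of one candidate has CDF $F$, its maximum over the candidates has CDF $\psi\circ F$. For $x=(h,s,\pi^k_h(s))$, define the \emph{uncertainty to go} by
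\begin{equation}\label{eq:U}
U^k_h(s)=\min\Big\{1,\ u^k_x+\mean\Big(\psi\circ\mathsf S^1_{\eta_\beta}F[\hP_\beta,U^k_{h+1}]\Big)\Big\},
\end{equation}
with $U^k_h(s)=1$ if no block is in force at $x$. The learner follows $\pi^k$ and selects candidates by $U^k$.

When $b=1$ there is nothing to select, so the audit states, the levels and $U^k$ have no effect on the run. The algorithm then omits them and is an ordinary online algorithm. In the analysis we keep them, with fictitious audit states.

\subsection{Theoretical Guarantees}
\subsubsection{Regret Bound}
\begin{thm}[Regret of REDRAW]\label{thm:upper}
For every $b\ge1$, $\sigma\ge0$ and $K\ge1$, with probability at least $1-\delta$,
\[
\mathrm{Regret}(K)\le C\Lambda\sqrt{(1+\sigma/b)^{H-1}H^3SAK\,L^5}.
\]
\end{thm}
The bound is informative only if $\kappa^{H-1}\le K$, and then $\Lambda\le1+2\log K$.

The absence of a burn-in term is needed even for the leading order. Inequality \eqref{eq:idea} takes a square root of the nominal error, so the usual correction of order $S^2A/K$ would become $\sqrt{S^2A/K}$. We therefore need confidence bounds for the data-dependent functions $\oV^k$ and $U^k$ that do not pay a factor $S$. Profiles control such errors only in aggregate, whereas the selection rule must know where the errors are large. The audit locates them, and profiles show that the sum of the levels is small.

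\subsubsection{Sample Complexity}
\begin{cor}[Sample complexity of REDRAW]\label{cor:upper}
For every $b\ge1$ and $\varepsilon\in(0,H]$, risk at most $\varepsilon$ is achieved with
\[
T=\tO\Big((1+\sigma/b)^{H-2}\,\frac{(1+\sigma H)H^4SA}{\varepsilon^2}\Big)
\]
draws. If $b\ge\sigma H$, this is $\tO((1+\sigma H)H^4SA/\varepsilon^2)$ for RMDP-$\chi^2$ and at most $\tO(H^5SA/(P^\star_{\min}\varepsilon^2))$ for RMDP-KL.
\end{cor}
\begin{proof}
Run REDRAW with $b'=\min\{b,\lceil1+\sigma H\rceil\}$ and $\delta=1/(2K)$, and put $\kappa'=1+\sigma/b'$. The risk is $\E\,\mathrm{Regret}(K)/K$, so $K=\tO(\kappa'^{H-1}H^3SA/\varepsilon^2)$ suffices. Now use $T\le KHb'$, $\kappa'b'=b'+\sigma\le2(1+\sigma H)$ and $\kappa'^{H-2}\le e\kappa^{H-2}$. For KL, substitute \eqref{eq:klradius}.
\end{proof}

\section{Lower Bounds for Online RMDPs with Resampling}

\begin{thm}[Minimax lower bound]\label{thm:lower}
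Let $H\ge4$, $A\ge2$, $\sigma\ge0$, $b\ge1$ and $S\ge2\Lambda+2$. There is $T_0=T_0(S,A,H,\sigma,b)$ such that, for $T\ge T_0$, every learner making at most $T$ draws has risk at least
\[
\frac c{\Lambda^3}\sqrt{\frac{(1+\sigma/b)^{H-2}(1+\sigma H)H^4SA}{T}}
\]
on some RMDP-$\chi^2$. If $b\ge\sigma H$, one can take $T_0=C(1+\sigma H)H^2SA$. For this $T_0$ and any $S\ge4$, a learner with a generative model has worst-case risk at least $c\sqrt{(1+\sigma H)H^4SA/T}$.
\end{thm}

\begin{cor}[Minimax rates]
For RMDP-$\chi^2$ with parameters as in Theorem~\ref{thm:lower} and all sufficiently small $\varepsilon$, the minimax sample complexity is
\[
\widetilde\Theta\big((1+\sigma/b)^{H-2}(1+\sigma H)H^4SA/\varepsilon^2\big).
\]
If $b\le1+\sigma H$ and $K\ge T_0$, the minimax expected regret is $\widetilde\Theta\big(\sqrt{(1+\sigma/b)^{H-1}H^3SAK}\big)$.
\end{cor}
\begin{proof}
Only the regret lower bound needs comment. A uniformly chosen $\pi^k$ has risk $\E\,\mathrm{Regret}(K)/K$ after at most $KHb$ draws. Apply Theorem~\ref{thm:lower} and use $(1+\sigma H)/b\ge\max\{1,\sigma/b\}\ge\kappa/2$.
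\end{proof}

\textbf{Proof Sketch.} The first $m\ge H/2$ steps count rare events of nominal probability $p$. The adversary can raise $p$ to about $\sqrt{\sigma p}$, while the learner can raise it only to $bp$. A hard decision problem is placed where the count reaches $j$. Its cost is multiplied by the square of the adversary's probability of arrival, divided by the learner's. This ratio is about $\binom mj(\sigma/b)^j$. The ratios sum over $j$ to $(1+\sigma/b)^m$, and one of them is within a factor $O(\Lambda)$ of the sum.

The threshold at $\sigma H$ draws per step also holds at constant relative accuracy and under stronger access. Call a learner \emph{$D$-backtracking} if it makes at most $D$ draws per episode, each with any action from any state seen earlier in that episode, at the step where that state was seen. A learner with $b$ draws per step is $bH$-backtracking.

\begin{thm}[Lower bound with backtracking]\label{thm:tree}
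Let $H\ge4$ and $m=\lfloor H/2\rfloor$, and suppose that $j=\min\{m,\lfloor\sigma m^2/(e^2D)\rfloor\}\ge1$. Every $D$-backtracking learner that uses at most $e^j/2$ episodes has risk at least $H/32$ on some RMDP-$\chi^2$ with $j+2$ states and two actions.
\end{thm}
Hence a number of episodes polynomial in $H$ requires $D=\Omega(\sigma H^2/\log H)$. REDRAW attains the generative rate with $D=H\lceil1+\sigma H\rceil$.

\section{Comparisons with Prior Works}\label{sec:compare}

\begin{table}[ht]
\centering\small
\caption{Regret for $\chi^2$ sets, with logarithmic factors omitted.}
\begin{tabular}{llll}
\toprule
Work & Draws & Condition & Upper bound\\
\midrule
Zhang et al.\ \cite{zhang} & $1$ & $\sigma=0$ & $\sqrt{H^3SAK}$\\
He et al.\ \cite{he} & $1$ & visitation ratio $C_{vr}$ & $(1+\sqrt\sigma)\big(C_{vr}H^2S^2A+\sqrt{C_{vr}H^4S^3AK}\big)$\\
Ghosh et al.\ \cite{orvit} & $1$ & none & $\sqrt{(1+\sigma)H^4SAK}$ (stated; see below)\\
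This work & $b$ & none & $\sqrt{(1+\sigma/b)^{H-1}H^3SAK}$\\
This work & $\lceil1+\sigma H\rceil$ & none & $\sqrt{H^3SAK}$\\
\bottomrule
\end{tabular}
\end{table}

Take $\sigma=1$ and $D=H$ in Theorem~\ref{thm:tree}. Every online learner then has worst-case expected regret at least $HK/32$ for some $K=e^{\Omega(H)}$, with $S\le H$ and $A=2$. So the $\chi^2$ bound in \cite[Theorem 1]{orvit} fails unless its constant is exponential in $H$. Its proof applies the Azuma--Hoeffding inequality to the increments $P^\star_x\oV^k_{h+1}-(\oV^k_{h+1}-\underline V^k_{h+1})(s^k_{h+1})$, where $\underline V^k$ is a lower estimate of the value. These increments have conditional mean $P^\star_x\underline V^k_{h+1}$, which need not vanish.

With resampling, the sample complexity proposed in \cite{orvit} is attainable. Corollary~\ref{cor:upper} achieves it and improves it for small $\sigma$, and Theorem~\ref{thm:lower} shows that it is optimal for $\sigma\ge1$. For KL sets, resampling removes the factor $\exp(2H^2)$ in \cite{orvit}. We do not claim that our KL bound is optimal.

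\section{Conclusion}
Relative to a generative model, robust learning under $\chi^2$ uncertainty with $b$ draws per step costs a factor $(1+\sigma/b)^{H-2}$, up to logarithms. A simulator that can repeat one step about $\sigma H$ times therefore removes the information deficit, with no assumption on the dynamics. Inequality \eqref{eq:idea} does not involve the number of states, which suggests studying the same selection rule under function approximation. The exact trade-off for KL sets remains open.

\appendix
\section{Proofs of the Theoretical Results for REDRAW}

We generate all coins and all draws in advance, including the candidates and audit states of every block, and reveal them as the algorithm asks for them. This does not change the law of the run. It makes $\hP_\beta$ and $\check P_\beta$ well defined and mutually independent for all blocks, completed or not. The number $B$ of blocks satisfies $B\le SAH\min\{K,2L\}$, and $N_\beta\le bK$.

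\subsection{The Typical Event}
Let $\mathcal E$ be the event that the following hold, where $\beta=(x,j)$ and $x=(h,s,a)$.
\begin{itemize}
\item[(E1)] $d_{V^\star_{h+1}}(\hP_\beta,P^\star_x)\le\sqrt{z_0/N_\beta}$ for every block $\beta$.
\item[(E2)] In every episode $k$, after its audit, each block in force satisfies $d_g(\hP_\beta,P^\star_x)\le\eta_\beta$ for $g\in\{\oV^k_{h+1},U^k_{h+1}\}$.
\item[(E3)] The final levels satisfy $\sum_\beta z_\beta\le544\,SAHL^3$.
\end{itemize}

\begin{lem}\label{lem:event}
$\Pr(\mathcal E)\ge1-3\delta/4$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:chernoff}, (E1) fails with probability at most $2SBe^{-z_0}\le\delta/4$.

\textbf{Step 1: The audit samples remain accurate.}
Since $d_g\le\pi/2$, a level is raised only while $z_\beta<\pi^2N_\beta$. As $z_0\ge4\pi^2$, each level is raised at most $L$ times. The \emph{schedule} of a block lists the episodes in which its raises occur. There are at most $(K+1)^L\le e^{L^2}$ schedules.

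Fix $\beta$ and condition on all randomness except its audit states. For each schedule, consider the run in which the level of $\beta$ follows that schedule instead of \eqref{eq:audit}. This run does not use the audit states of $\beta$, so its $2K$ functions $\oV^k_{h+1},U^k_{h+1}$ are fixed by the conditioning. The true run coincides with the run for its own schedule. By Lemma~\ref{lem:chernoff} and a union bound,
\begin{equation}\label{eq:auditgood}
d_g(\check P_\beta,P^\star_x)\le\tfrac12\sqrt{z_0/N_\beta}\qquad\text{for all }\beta,\ k\text{ and }g\in\{\oV^k_{h+1},U^k_{h+1}\},
\end{equation}
except with probability $4KSBe^{L^2-z_0/4}\le\delta/4$. Here we used $16KSB/\delta\le e^{2L}\le e^{L^2}$. Together, \eqref{eq:audit} and \eqref{eq:auditgood} give (E2).

\textbf{Step 2: The candidate samples are accurate in aggregate.}
A \emph{profile} lists, for every block, its completion episode (or ``never'') and its schedule. There are at most $(K+1)^{(L+1)B}\le e^{2BL^2}$ profiles. Fix one. It prescribes the blocks in force and their levels in every episode. Equations \eqref{eq:Q} and \eqref{eq:U} then define $\oV^k_h$ and $U^k_h$ as functions of the stored candidates of steps $h,\dots,H-1$ alone. With these functions, put
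\[
W_\beta=N_\beta\max_{k\le K}\ \max_{g\in\{\oV^k_{h+1},U^k_{h+1}\}}d_g(\hP_\beta,P^\star_x)^2 .
\]
Given the candidates of later steps, the variables $W_\beta$ of step $h$ are independent and satisfy $\Pr(W_\beta>t)\le4KSe^{-t}$. Their conditional moments therefore obey $\E e^{W_\beta/2}\le1+4KS\le e^L$. Integrating out step $1$, then step $2$, and so on gives $\E\exp(\frac12\sum_\beta W_\beta)\le e^{BL}$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ every profile satisfies
\[
\sum_\beta W_\beta\le2BL+4BL^2+2\log(4/\delta)\le6BL^2 .
\]
This includes the profile of the true run, whose functions are those of the algorithm.

\textbf{Step 3: The levels.}
Suppose that the level of $\beta$ was raised, and let $z_\beta$ be its final value. The test failed at level $z_\beta/4$, so \eqref{eq:auditgood} gives $\frac14\sqrt{z_\beta}\le\sqrt{W_\beta}+\frac12\sqrt{z_0}$. Thus $z_\beta\le32W_\beta+8z_0$, which also holds if the level was never raised. Summing gives $\sum_\beta z_\beta\le272BL^2$, and (E3) follows.
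\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $\E_k$ be expectation given the history before episode $k$, and let $x^k_h$ be the triple visited at step $h$ of that episode. On $\mathcal E$, Lemmas~\ref{lem:opt}--\ref{lem:U} below give
\begin{equation}\label{eq:two}
V^\star_1(s_1)-V^{\pi^k}_1(s_1)\le44H\sqrt{\Lambda\kappa^{H-1}U^k_1(s_1)},\qquad U^k_1(s_1)\le9\,\E_k\sum_{h<H}u^k_{x^k_h}.
\end{equation}
Let $\xi_k\in[0,H]$ be the sum of $u^k_{x^k_h}$ over the recorded visits of episode $k$. The recording coin at step $h$ is independent of $x^k_h$, so the last expectation in \eqref{eq:two} equals $\Lambda\E_k\xi_k$. By Lemma~\ref{lem:mart}, with probability at least $1-\delta/4$ we have $\sum_k\E_k\xi_k\le2\sum_k\xi_k+2HL$.

Each triple has at most one recorded visit with no block in force. The block $(x,j)$ is in force during at most $2^{j+1}$ recorded visits to $x$. By (E3) and $b\le3b_0$,
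\[
\sum_k\xi_k\le SAH+\sum_{\beta=(x,j)}2^{j+1}\,\frac{100\,bL^2z_\beta}{b_02^j}\le C\,SAHL^5 .
\]
Hence $\sum_kU^k_1(s_1)\le C\Lambda SAHL^5$ with probability at least $1-\delta$. Sum the first inequality in \eqref{eq:two} over $k$ and apply Cauchy--Schwarz. \qed

\subsection{Key Lemmas}
Assume $\mathcal E$, fix an episode and drop the index $k$. Let $\tP\in\prod_x\mathcal U_x$ attain $V^\pi_1(s_1)$, and let $\widetilde\E$ denote expectation for the Markov chain generated by $\pi$ and $\tP$. Let $\mu_x$ be the law of the state that the algorithm selects at $x$. Along a trajectory of $\pi$, write $u_h=u_{(h,s_h,\pi_h(s_h))}$ and $Z=\min\{1,\sum_{h<H}u_h\}$. In all expectations, the functions computed for this episode are held fixed. Every radius $\eta$ to which we apply Lemma~\ref{lem:perturb} is at least $(bK)^{-1/2}$, so $\log(e/\eta)\le L$.

\begin{lem}[Optimism]\label{lem:opt}
$\oV_h\ge V^\star_h$ for all $h$.
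\end{lem}
\begin{proof}
Equality holds at $h=H$. Suppose that $\oV_{h+1}\ge V^\star_{h+1}$ and that $\beta$ is in force at $x=(h,s,a)$. With $\mathsf S$ the shift in \eqref{eq:Q}, monotonicity and (E1) give
\[
\mathsf SF[\hP_\beta,\oV_{h+1}]\le\mathsf SF[\hP_\beta,V^\star_{h+1}]\le F[P^\star_x,V^\star_{h+1}].
\]
Thus $\oQ_h(s,a)\ge r_h(s,a)+\min_{P\in\mathcal U_x}PV^\star_{h+1}$. This also holds when no block is in force. Maximize over $a$.
\end{proof}

\begin{lem}[Error under the worst kernel]\label{lem:gap}
$\oV_1(s_1)-V^\pi_1(s_1)\le16H\sqrt{\kappa\Lambda}\ \widetilde\E\sqrt Z$.
\end{lem}
\begin{proof}
Suppose that $u_h<1$, and put $x=(h,s_h,\pi_h(s_h))$. A block $\beta$ is then in force at $x$, and $\alpha_h:=\sqrt{u_h/b}=10L\eta_\beta$. By (E2), the shifted CDF in \eqref{eq:Q} is within $2\eta_\beta$ of $F[P^\star_x,\oV_{h+1}]$. Since $\tP_x\in\mathcal U_x$, Lemmas~\ref{lem:perturb} and \ref{lem:small}(a) give
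\begin{align}
\oV_h(s_h)&\le r_h+\tP_x\oV_{h+1}+8L\eta_\beta\sd_{P^\star_x}(\oV_{h+1})+12H\eta_\beta^2+4H\sqrt\sigma\,\eta_\beta\nonumber\\
&\le r_h+\tP_x\oV_{h+1}+\alpha_h\sd_{\tP_x}(\oV_{h+1})+H\alpha_h^2+H\sqrt\sigma\,\alpha_h,\label{eq:drift}
\end{align}
where $r_h$ is the reward at $x$. Define
\[
Y_h=\frac1H\Big(\sum_{t<h}r_t+\oV_h(s_h)\Big)\in[0,1],\qquad \omega_h=\Big(\frac1b\sum_{t<h}u_t\Big)^{1/2}.
\]
Then $\widetilde\E Y_H=V^\pi_1(s_1)/H$. Let $\tau$ be the first $h<H$ with $u_1+\dots+u_h\ge1$, and let $\tau=H$ if there is none. We claim that
\[
\Psi_h=Y_h+\omega_h(Y_h^2+11)+3\sqrt\sigma\sum_{t<h}\alpha_t,
\]
stopped at $\tau$, is a submartingale.

Condition on $s_1,\dots,s_h$ with $h<\tau$. Then $\omega_{h+1}\in(0,1]$ is determined, and $\omega_{h+1}-\omega_h\ge\alpha_h^2/(2\omega_{h+1})$. Let $\bar y$ and $v$ be the conditional mean and standard deviation of $Y_{h+1}$. By \eqref{eq:drift}, $\bar y\ge Y_h-\alpha_hv-\alpha_h^2-\sqrt\sigma\alpha_h$. The map $y\mapsto y+\omega_{h+1}y^2$ is increasing and $3$-Lipschitz on $[0,1]$. The conditional mean of $\Psi_{h+1}-\Psi_h$ is therefore at least
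\[
\omega_{h+1}v^2-3\alpha_hv-3\alpha_h^2+11(\omega_{h+1}-\omega_h)\ \ge\ \frac{\alpha_h^2}{\omega_{h+1}}\Big(-\frac94-3+\frac{11}2\Big)\ \ge\ 0 .
\]
This proves the claim, so $Y_1=\Psi_1\le\widetilde\E\Psi_\tau$.

Now $\omega_\tau\le\sqrt{Z/b}$ and $\sum_{t<\tau}\alpha_t\le\sqrt H\omega_\tau$. Also $Y_\tau\le Y_H+\sqrt Z$, because $Z=1$ when $\tau<H$. Hence
\[
Y_1-\widetilde\E Y_H\le\big(13+3\sqrt{\sigma H/b}\big)\,\widetilde\E\sqrt Z .
\]
Finally, $\sigma H/b=H(\kappa-1)\le H\kappa\log\kappa\le\kappa\Lambda$.
\end{proof}

\begin{lem}[Selection controls the adversary]\label{lem:select}
$\widetilde\E\sqrt Z\le e\sqrt{\kappa^{H-2}U_1(s_1)}$.
\end{lem}
\begin{proof}
For $g\ge0$, let $M_n=\E\max_{i\le n}g(X_i)^2$, where the $X_i$ are independent draws from $P^\star_x$. Lemma~\ref{lem:best} bounds $(\tP_xg)^2$ by $\kappa M_b$, and also by $(1+3\sigma/b)M_{b_0}\le\kappa^3M_{b_0}$. Put $\bar\kappa=\kappa^{1+2/\Lambda}$. The weighted inequality of arithmetic and geometric means gives
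\begin{equation}\label{eq:mix}
(\tP_xg)^2\le\bar\kappa\big[(1-1/\Lambda)M_b+M_{b_0}/\Lambda\big].
\end{equation}
Let $x=(h,s,\pi_h(s))$. The selection rule gives $F[\mu_x,U_{h+1}]=\psi\circ F[P^\star_x,U_{h+1}]$. Since $\psi$ is increasing, (E2) and \eqref{eq:U} imply
\begin{equation}\label{eq:Uopt}
U_h(s)\ge\min\{1,u_x+\mu_xU_{h+1}\}.
\end{equation}

For $z\ge0$, define $G_h(s,z)=\widetilde\E\big[\min\{1,z+\sum_{t=h}^{H-1}u_t\}^{1/2}\,\big|\,s_h=s\big]$. We show by backward induction that
\[
G_h(s,z)^2\le\bar\kappa^{H-1-h}\big(z+U_h(s)\big).
\]
At $h=H-1$ this follows from $U_h(s)\ge u_x$. For smaller $h$ it is trivial if $U_h(s)=1$. Otherwise, apply \eqref{eq:mix} to $g=G_{h+1}(\cdot,z+u_x)$. The induction hypothesis and the selection rule give
\[
G_h(s,z)^2\le\bar\kappa^{H-1-h}(z+u_x+\mu_xU_{h+1}),
\]
and \eqref{eq:Uopt} completes the step. Take $h=1$ and $z=0$, and use $\bar\kappa^{H-2}\le e^2\kappa^{H-2}$.
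\end{proof}

\begin{lem}[The learner meets the predicted uncertainty]\label{lem:U}
$U_1(s_1)\le9\,\E\sum_{h<H}u_h$, where the trajectory is generated by $\pi$ and $\mu$.
\end{lem}
\begin{proof}
Let $x=(h,s,\pi_h(s))$ and $v=\sd_{\mu_x}(U_{h+1})$. If $u_x<1$, then by (E2) and Lemma~\ref{lem:small}(b), the CDF in \eqref{eq:U} is within $2\sqrt b\,\eta_\beta$ of $F[\mu_x,U_{h+1}]$. Lemma~\ref{lem:perturb} gives
\[
U_h(s)\le\mu_xU_{h+1}+\sqrt{u_x}\,v+2u_x .
\]
This is trivial if $u_x=1$. The function $\Phi(y)=y+y^2$ is increasing and $3$-Lipschitz on $[0,1]$, so
\[
\mu_x\Phi(U_{h+1})=\Phi(\mu_xU_{h+1})+v^2\ge\Phi(U_h(s))-3\sqrt{u_x}\,v-6u_x+v^2\ge\Phi(U_h(s))-9u_x .
\]
Sum along the trajectory, using $U_H=0$ and $\Phi(y)\ge y$.
\end{proof}

\subsection{Auxiliary Lemmas}
The first lemma rests on the familiar second moment of an average of importance weights.

\begin{lem}[Best of $n$ draws]\label{lem:best}
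Let $\chi^2(P'\|P)\le\sigma$, let $g\ge0$, and let $X_1,\dots,X_n$ be independent with law $P$. Then $(P'g)^2\le(1+\sigma/n)\,\E\max_ig(X_i)^2$.
\end{lem}
\begin{proof}
Put $w=P'/P$ and $\bar w=\frac1n\sum_iw(X_i)$, so that $\E\bar w^2\le1+\sigma/n$. Then $P'g=\E\frac1n\sum_iw(X_i)g(X_i)\le\E[\bar w\max_ig(X_i)]$. Apply Cauchy--Schwarz.
\end{proof}

\begin{lem}[Perturbation of a CDF]\label{lem:perturb}
Let $F,G$ be CDFs of laws on $[0,R]$ with $\dist(F,G)\le\eta$, where $\eta>0$. Let $v$ be the standard deviation of $F$. Then
\begin{align*}
|\mean(G)-\mean(F)|&\le4\eta v\log(e/\eta)+3R\eta^2,\\
|\rob(G)-\rob(F)|&\le|\mean(G)-\mean(F)|+2R\sqrt\sigma\,\eta .
\end{align*}
\end{lem}
\begin{proof}
Taylor's formula for $\sin^2$ gives $|G-F|\le2\eta\sqrt{F(1-F)}+\eta^2$. By Chebyshev's inequality, $\sqrt{F(t)(1-F(t))}\le\min\{1,v/|t-\mean(F)|\}$. Hence
\[
\int_0^R\sqrt{F(1-F)}\,dt\le2v\log(eR/v)\le2v\log(e/\eta)+R\eta,
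\]
where we used $v\log(R\eta/v)\le R\eta/e$, and terms with $v=0$ are read as zero. The first claim follows by integration.

For the second, the decreasing rearrangement of $w$ preserves the constraints in \eqref{eq:rob} and does not increase the objective. So we may restrict to nonincreasing $w$. If $w(y)\ge1$, then $y(w(y)-1)^2\le\sigma$. If $w(y)\le1$, then $(1-y)(w(y)-1)^2\le\sigma$. In both cases,
\[
|w(y)-1|\le\sqrt{\sigma/(y(1-y))}=2\sqrt\sigma\,\theta'(y).
\]
Now $\int_0^1wF^{-1}=\mean(F)+\int_0^R\int_{F(t)}^1(w(y)-1)\,dy\,dt$. Replacing $F$ by $G$ changes the double integral by at most $2R\sqrt\sigma\eta$. Take infima over $w$.
\end{proof}

\begin{lem}\label{lem:small}
(a) If $\chi^2(P'\|P)\le\sigma$ and $0\le g\le H$, then $\sd_P(g)\le\sd_{P'}(g)+H\sqrt\sigma$.
(b) $\dist(\psi\circ F,\psi\circ G)\le\sqrt b\,\dist(F,G)$.
\end{lem}
\begin{proof}
(a) Put $\phi=(g-P'g)^2$ and $y=\sqrt{P\phi}\ge\sd_P(g)$. Cauchy--Schwarz gives $y^2-P'\phi\le\sqrt{\sigma P\phi^2}\le H\sqrt\sigma\,y$. Thus $y\le\sqrt{P'\phi}+H\sqrt\sigma$.

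(b) We can write $\psi(p)=\E I$, where $I\in\{0,1\}$ is a function of $b$ independent Bernoulli$(p)$ variables and an independent coin. The derivative $\psi'(p)$ is the covariance of $I$ with the score of these variables. Hence $\psi'(p)^2\le\psi(p)(1-\psi(p))\,b/(p(1-p))$. This says that $(\theta\circ\psi)'\le\sqrt b\,\theta'$ on $(0,1)$.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Construction of a Collection of Hard RMDPs}
\textbf{The counter.} Fix integers $m\ge1$ and $0\le j\le m$, and a number $q\in(0,1]$. Put $p=q^2/(\sigma+q)\le q$. In both applications $p<1$. During steps $1,\dots,m$ the state is a counter in $\{0,\dots,j\}$ that starts at $0$. Whatever the action, each transition is a \emph{success} with probability $p$, and a success increases the counter if it is below $j$. The outcome of transition $m$ is relabeled. It becomes a uniformly random one of $n$ \emph{leaves} if the counter equals $j$, and a \emph{neutral} state otherwise. There is also an absorbing \emph{failure} state, which the counter never enters. Labels can be reused across steps, so $\max\{j+1,n+2\}$ states suffice.

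The adversary may replace $p$ by $q$, because
\[
\chi^2\big(\mathrm{Ber}(q)\|\mathrm{Ber}(p)\big)=\frac{(q-p)^2}{p(1-p)}\le\frac{q(q-p)}p=\sigma
\]
and relabeling does not increase divergence. A leaf is then reached with probability $q_*=\Pr(\mathrm{Bin}(m,q)\ge j)$.

\textbf{Parameters for Theorem~\ref{thm:lower}.} Let $\ell=\lceil H/(8\Lambda)\rceil$, $m=H-2\ell$, $q=1/(2m)$ and $n=S-2\ge S/2$. Then $m\ge H/2$ and $\kappa^m\ge\kappa^{H-2}/2$.

A $\mathrm{Bin}(m,1-1/\kappa)$ variable has mean at most $\Lambda$, so it is below $2\Lambda$ with probability at least $1/2$. Some value $j<2\Lambda$ therefore has probability at least $1/(6\Lambda)$. For this $j$,
\[
\binom mj(\sigma/b)^j\ge\frac{\kappa^m}{6\Lambda},
\]
with $0^0=1$. We have $j+1\le S$. We also have $j\ell\le m$: this is clear if $\ell=1$, and otherwise $\ell\le H/(4\Lambda)$.

Put $p_*=\binom mj(bp)^j$. Since $q_*\ge\binom mjq^j(1-q)^m\ge\frac12\binom mjq^j$ and $q^2/p\ge\sigma$,
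\begin{equation}\label{eq:ratio}
\frac{q_*^2}{p_*}\ge\frac14\binom mj(\sigma/b)^j\ge\frac{\kappa^{H-2}}{48\Lambda}.
\end{equation}

\textbf{The decision steps.} Define
\[
p_0=\frac1{100\,\ell(1+\sigma\ell)},\qquad M=\frac{8Tp_*}{\ell n},\qquad\zeta^2=\frac A{320M},\qquad p_1=(\sqrt{p_0}+\zeta)^2 .
\]
Let $T_0=(1+\sigma H)H^2SA/p_*$. For $T\ge T_0$ we have $\zeta^2\le p_0$, and so $p_1\le4p_0$.

A \emph{cell} is a pair of a step $h\in\{m+1,\dots,m+\ell\}$ and a leaf. Each of the $\ell n$ cells has a hidden action, chosen uniformly and independently. At a cell, the next state is failure with probability $p_0$ under the hidden action and $p_1$ under any other action. Otherwise it is a uniformly random leaf. During these steps the neutral state moves to failure with probability $p_0$ under every action, and otherwise stays. In the last $\ell$ steps the state does not change, and every state except failure earns reward $1$. All other rewards are zero.

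\subsection{Robust Suboptimality}
Let $\varphi(y)=y+\sqrt{\sigma y(1-y)}$. By Cauchy--Schwarz, no member of a $\chi^2$ ball gives more than $\varphi(y)$ to an event of nominal probability $y$. Here $\varphi(p_0)\le\varphi(p_1)\le1/(4\ell)$, and both values are attained by rescaling the nominal law on the event and on its complement.

On $[p_0,p_1]$, the derivative of $\varphi(y)$ with respect to $\sqrt y$ is at least $2\sqrt{p_0}+0.9\sqrt\sigma$. Considering $\sigma\ell\le1$ and $\sigma\ell>1$ separately gives
\[
\Delta:=\varphi(p_1)-\varphi(p_0)\ge\frac\zeta{10}\sqrt{\frac{1+\sigma\ell}\ell}.
\]

Playing the hidden actions shows that $V^\star_1(s_1)\ge\ell(1-\varphi(p_0))^\ell$. For a policy $\pi$, let $e_h$ be its probability of missing the hidden action at step $h$, averaged over the leaves. Let the adversary use $q$ in the counter and raise every failure probability $p_i$ to $\varphi(p_i)$. The probability of avoiding failure is then $(1-\varphi(p_0))^\ell$ from the neutral state, and $\prod_h(1-\varphi(p_0)-e_h\Delta)$ from a uniformly random leaf. Telescoping the product and using $(1-\varphi(p_1))^\ell\ge3/4$ yields
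\begin{equation}\label{eq:loss}
V^\star_1(s_1)-V^\pi_1(s_1)\ge\tfrac34\,\ell q_*\Delta\sum_he_h .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}
\textbf{Step 1: Few draws are made at the cells.} Let $N_y$ be the number of draws at cell $y$. We claim that $\sum_y\E N_y\le Tp_*$ in every instance. This is clear for $j=0$. For $j\ge1$, the expected number of episodes in which the counter leaves $0$ is at most the expected number of successful draws, which is at most $Tp$. To reach a leaf, such an episode needs $j-1$ later steps that each contain a successful draw. This has conditional probability at most $\binom{m-1}{j-1}(bp)^{j-1}$. An episode makes at most $b\ell$ draws at cells. Therefore
\[
\sum_y\E N_y\le Tp\binom{m-1}{j-1}(bp)^{j-1}\,b\ell=Tp_*\frac{j\ell}m\le Tp_* .
\]
By Markov's inequality, the average over cells of $\Pr(N_y>M)$ is at most $1/8$.

\textbf{Step 2: These draws do not identify the hidden actions.} Fix a cell $y$ and the hidden actions of the other cells. Let $\widehat a$ be an action sampled from the output policy at $y$. Modify the learner so that it halts without output when it is about to exceed $M$ draws at $y$. Let $\mathbb P_a$ be the law of its run when the hidden action at $y$ is $a$. Let $\mathbb P_0$ be the law when all actions at $y$ fail with probability $p_1$.

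We have $\kl(p_1,p_0)\le(p_1-p_0)^2/(p_0(1-p_0))\le10\zeta^2$. The chain rule for relative entropy gives $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le10M\zeta^2$. By the inequalities of Pinsker and Jensen,
\[
\frac1A\sum_a\mathbb P_a(\widehat a=a)\le\frac1A+\sqrt{\frac{5M\zeta^2}A}\le\frac12+\frac18 .
\]
The original and modified learners agree when $N_y\le M$. Averaged over cells and hidden actions, the original learner is therefore correct with probability at most $3/4$. Equivalently, $\E\sum_he_h\ge\ell/4$.

\textbf{Step 3: Conclusion.} By \eqref{eq:loss}, the average risk is at least
\[
\frac3{16}\ell^2q_*\Delta\ge c\sqrt{\frac{q_*^2}{p_*}\cdot\frac{(1+\sigma\ell)\ell^4SA}T}.
\]
Inequality \eqref{eq:ratio} and $\ell\ge H/(8\Lambda)$ give the stated bound.

If $b\ge\sigma H$, then $j\le3$ and $mbp=b/(2+4m\sigma)\ge1/6$. For $j\ge1$ this gives $p_*\ge(mbp/j)^j\ge18^{-3}$, and $p_*=1$ for $j=0$. The claim about $T_0$ follows.

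For a generative model, use $\ell=\lceil H/8\rceil$ and $j=0$, so that $p_*=q_*=1$. Step 1 then says only that $\sum_yN_y\le T$, and the other steps do not use the protocol. \qed

\subsection{Proof of Theorem~\ref{thm:tree}}
Use the counter with the stated $m$ and $j$, with $q=j/m$, and with one leaf. At step $m+1$, one of the two actions at the leaf, chosen uniformly, leads to failure with certainty. No other transition leads to failure. From step $m+2$ on, every state except failure earns reward $1$, and all other rewards are zero. Thus $V^\star_1(s_1)=H-m-1\ge H/4$. A binomial law whose mean is an integer has that integer as a median \cite{kaas}, so $q_*\ge1/2$.

To see the leaf, an episode needs at least $j$ successes among its $D$ draws. Since $p\le q^2/\sigma$, this has probability at most
\[
\binom Djp^j\le\Big(\frac{eDj}{\sigma m^2}\Big)^j\le e^{-j}.
\]
With probability at least $1/2$, the leaf is never seen. On that event the output is independent of which action fails, so it plays the failing action with average probability $1/2$. The average risk is at least $\frac12\cdot\frac12\cdot q_*\cdot\frac H4\ge H/32$. \qed

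\section{Technical Lemmas}
Here $\kl$ denotes relative entropy between Bernoulli laws.

\begin{lem}\label{lem:chernoff}
Let $\hP$ be the empirical law of $N$ independent draws from a law $P$ on $S$ states, and let $g$ be fixed. Then $\Pr(d_g(\hP,P)>t)\le2Se^{-Nt^2}$ for all $t\ge0$.
\end{lem}
\begin{proof}
By Jensen's inequality,
\[
\kl(p',p)\ge-2\log\big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\big)=-2\log\cos\big(\theta(p')-\theta(p)\big)\ge\big(\theta(p')-\theta(p)\big)^2 .
\]
Chernoff's bound states that an empirical frequency deviates from $p$ as far as $p'$, on a given side, with probability at most $e^{-N\kl(p',p)}$. Apply it on both sides to each of the at most $S$ nonempty sets of the form $\{g\le y\}$.
\end{proof}

\begin{lem}\label{lem:mart}
Let $\xi_1,\dots,\xi_K\in[0,H]$ be adapted, with conditional means $\E_k\xi_k$. With probability at least $1-\delta'$, $\sum_k\E_k\xi_k\le2\sum_k\xi_k+2H\log(1/\delta')$.
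\end{lem}
\begin{proof}
Since $e^{-y}\le1-y/2$ on $[0,1]$, the variable $\exp\big(\sum_k(\frac12\E_k\xi_k-\xi_k)/H\big)$ has mean at most $1$. Apply Markov's inequality.
\end{proof}

\end{document}
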